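\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\size}{\operatorname{size}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Exact uniform reliability tests for forecasting systems\\ with large lead time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Uniform reliability tests examine the largest cumulative deviation of a forecasting system from calibration. Their justification is asymptotic, and their null distribution ceases to be universal once the forecasts look more than one step ahead. For any lead time $L$ and archive length $n$, we construct a randomised version of the cumulative deviations which is \emph{exactly} Gaussian given a short initial part of the archive, and from it a $p$--value which is exactly uniform. This holds for every reliable system of probability, quantile, or bounded mean forecasts, in any dimension, without stationarity or any further assumption. If $L=o(\sqrt n)$, exactness is asymptotically free: on stationary ergodic data the new test agrees with the uniform test run with the true limiting distribution, whenever that test is valid. The threshold is sharp. For $L\sim\lambda\sqrt n$ we determine the smallest worst--case size compatible with such agreement, and for $\sqrt n\ll L\ll n$ we determine the largest attainable power.
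\end{abstract}

\section{Introduction}
Probability forecasts are reliable if an event announced with probability $p$ really has probability $p$, whatever the value of $p$. Mean and quantile forecasts are held to analogous standards. \citet{B20} tests this for all forecast values at once, by accumulating the forecast errors in order of the forecast value and recording the largest excursion. He aims to draw all the required information about serial dependence from the reliability hypothesis itself.

His theory achieves this in part. The forecasts have to be scalar and of lead time one. The data have to be stationary and ergodic, with suitable conditional densities. The archive has to be long, and how long depends on the unknown system. Conditions of this kind cannot simply be dropped: by a binary search construction \citep{QZ25}, perfectly reliable forecasts can make the test reject with certainty. Br\"ocker singles out the restriction on the lead time as severe, and expects that removing it will take additional assumptions.

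Two approaches to a lead time $L>1$ are in use. The first estimates the serial correlations and relies on asymptotics \citep{HH80,K15,BB20}. The second splits the archive into $L$ subseries of lead time one, and combines the results by a Bonferroni bound \citep{DGT98} or by averaging e--values \citep{HZ22,AHZ23}. This can give validity in finite samples, but the tests are conservative. For a bounded scalar mean, validity and asymptotic efficiency can be had together \citep{RW00}. The closest result we know is that of \citet{MR26}, whose betting procedure for such a mean is valid under martingale dependence (lead time one) and efficient for independent data.

This paper shows that, for bounded errors, the reliability hypothesis alone suffices at every lead time, and determines what this costs. For an archive of length $n$ there are three regimes.
\begin{enumerate}
\item If $L=o(\sqrt n)$, there is no asymptotic cost. A single $p$--value is exactly uniform for all reliable systems, and reproduces the $p$--value of an oracle who knows the limiting distribution of the uniform test statistic.
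\item If $L\sim\lambda\sqrt n$, every test that reproduces the oracle exceeds its nominal size on some reliable system. We find the smallest possible excess.
\item If $\sqrt n\ll L\ll n$, the smallest detectable deviations from reliability have order $L/n$ instead of $n^{-1/2}$. We find the optimal power against them.
\end{enumerate}
The last two statements concern probability forecasts, and the loss occurs even though the observed data are serially independent.

Section~\ref{s:rel} fixes the hypothesis and notation. Section~\ref{s:meth} describes the test and states the main result. The critical lead time is treated in Section~\ref{s:lead} and power in Section~\ref{s:power}, and Section~\ref{s:conc} concludes. The proofs are in the appendices.

\section{Reliability at arbitrary lead time}\label{s:rel}
Let $(Y_k,f_k)$, $k=1,2,\ldots$, be the verification--forecast pairs, and write $Y_{k:l}=(Y_k,\ldots,Y_l)$. The \emph{error} is $\phi_k=Y_k-f_k$ for probability and mean forecasts. For quantile forecasts it is $\cf\{Y_k\le f_k\}$ minus the quantile level. We require $|\phi_k|\le1$. For mean forecasts this amounts to a known bounded range; without some restriction on the tails, no valid test has power \citep{BS56}. The system is \emph{reliable at lead time $L$} if
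\begin{equation}\label{e:rel}
\E(\phi_k\mid f_{1:k},Y_{1:k-L})=0\qquad\text{for all }k.
\end{equation}
Enumerate the rational numbers as $\zeta_1,\zeta_2,\ldots$ and put
\begin{equation}\label{e:xi}
\xi_k^j=\phi_k\cf\{f_k\le\zeta_j\},\qquad
U_n(j)=\frac1{\sqrt n}\sum_{k=1}^n\xi_k^j,\qquad
\tau_n=\sup_j|U_n(j)|.
\end{equation}
Up to normalisation, $\tau_n$ is the statistic of \citet{B20}. For vector forecasts, let $j$ run through all pairs consisting of a component of $\phi_k$ and a rational point, and read the inequality componentwise. Our test uses only that $\xi_k=(\xi_k^j)_{j\ge1}$ has entries in $[-1,1]$ and that \eqref{e:rel} implies
\begin{equation}\label{e:null}
\E(\xi_k\mid\xi_{1:k-L})=0\qquad\text{for all }k.
\end{equation}
The indicators may therefore be replaced by any countable family of $[-1,1]$--valued functions of the forecaster's information.

To discuss efficiency we need a benchmark. Call the system \emph{regular} if $\{\xi_k\}$ is stationary and ergodic and satisfies \eqref{e:null} for some lead time $L_0$, and hence for all $L\ge L_0$. We extend stationary processes to all $k\in\mathbb Z$. Let $U$ be the centred Gaussian sequence with covariance
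\[
\Gamma_{jl}=\sum_{|k|<L_0}\E(\xi_0^j\xi_k^l),
\]
and let $\tau=\sup_j|U(j)|$. We say that \emph{the oracle test is valid} if $\tau$ is finite, has a continuous distribution function $H$, and $\tau_n\to\tau$ in distribution. The oracle's $p$--value is
\[
\pi_n^\circ=1-H(\tau_n).
\]

Provided $\Gamma\ne0$, the oracle test based on \eqref{e:xi} is valid whenever a uniform central limit theorem holds. This covers the setting of \citet{B20}, where $\pi_n^\circ$ differs negligibly from his $p$--value. At any lead time it covers regular systems with finitely many forecast values, and those with $\beta$--mixing coefficients $O(k^{-r})$ for some $r>1$ \citep{AY94}. For $L_0>1$ or vector forecasts, $H$ depends on the unknown system through more than a scale factor.

\section{Methodology and main results}\label{s:meth}
\subsection{An exactly Gaussian version of a sum}\label{s:rand}
Sums of the $\xi_k$ over blocks of length $L$ have conditional mean zero given the blocks that lie at least two steps back. Consider, then, vectors $X_1,\ldots,X_N\in\R^d$ with this property and with a known bound $\sum_l|X_i^l|\le\epsilon$. We want to draw a vector $Z$ that is exactly standard normal and yet close to $\sum_iX_i$ whenever a central limit theorem makes this plausible. Ordinary couplings are of no use here, because they depend on the distribution of the data.

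The construction imitates a Wiener process $B$. Given the path up to time $t$, the law of $B_1$ has a density $q_t$ with respect to the standard normal law $\gamma$, and
\[
\mathrm dq_t(z)=q_t(z)\,\frac{z-B_t}{1-t}\dd B_t .
\]
This is an instance of stochastic localisation \citep{E13}. Reading such an equation as a betting strategy goes back to the treatment of the central limit theorem by \citet{SV01}; see also \citet{KM25} and \citet{MR26}. We drive a delayed version of it with the data, one coordinate at a time.

Put
\[
R=\tfrac13\min(\epsilon^{-1/4},\epsilon^{-1/2}),\qquad
c_i=\min\Big(R,\frac N{N-i+1}\Big),
\]
and let $\chi(z)=\max(-R,\min(R,z))$. For $j=1,\ldots,d$ define functions of $z_{1:j}$ by $q^j_{-1}=q^j_0=1$ and
\begin{align}
m_i^j(z_{1:j-1})&=\frac{\int\chi(z_j)\,q_i^j(z_{1:j})\,\gamma(\mathrm dz_j)}{\int q_i^j(z_{1:j})\,\gamma(\mathrm dz_j)},\label{e:m}\\
r_i^j(z_{1:j})&=c_i\sum_{l\le j}\big(\chi(z_l)-m_{i-2}^l(z_{1:l-1})\big)X_i^l,\label{e:r}\\
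q_i^j&=q_{i-1}^j+q_{i-2}^j\,r_i^j.\label{e:q}
\end{align}
Appendix~\ref{a:rand} shows that $q_N^d$ is a probability density with respect to $\gamma^d$, with marginals $q_N^j$. We draw $Z$ from this density. Once $Z_{1:j-1}$ has been drawn, the recursion for coordinate $j$ is needed only at $z_{1:j-1}=Z_{1:j-1}$. The whole draw thus takes $O(Nd)$ one--dimensional integrals.

The delay in \eqref{e:q} makes $\E q_N^d(z)=1$ for every $z$, which gives exactness. It also generates, at second order, just the correction for serial correlation that is needed. The conditional centring in \eqref{e:m} prevents later coordinates from disturbing earlier ones. This is why $d$ can grow without any rate in the ergodic theorem.

\subsection{The test}
Set
\[
\nu=\frac{\sqrt n}L,\quad b=\max(1,\lfloor\sqrt\nu\rfloor),\quad
N=\Big(\Big\lfloor\frac{n-b^2}L\Big\rfloor-1\Big)_+,\quad
\epsilon=\frac{2b^{5/4}}\nu .
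\]
Only the first $b$ coordinates of $\xi_k$ enter the test. The first $b^2$ time steps form the \emph{pilot}. Let $u_j$ denote the unit vectors, and write $\Gamma(v,w)=v^{\top}\Gamma w$, likewise for $\hat\Gamma$. Let $h(x)=1-e^{-x}$ and
\[
\|x\|_s=\max_j\,\min\big(1,(s-j+1)_+\big)\,|x_j|,\qquad s\ge0.
\]
This is continuous and nondecreasing in $s$, and equals $\max_{j\le s}|x_j|$ for integer $s$. Finally, $\P^*$ and $\E^*$ refer to an independent standard normal vector $Z^*\in\R^{2b}$, all else being held fixed. The test has five steps.
\begin{enumerate}
\item From the pilot, compute $P_a=b^{-1/2}\sum_{k=(a-1)b+1}^{ab}\xi_k$ for $a=1,\ldots,b$, and
\[
\hat\Gamma=\frac1b\sum_aP_aP_a^{\top},\qquad
\hat\theta=\frac1b\sum_ah(\|P_a\|_b).
\]
\item Go through $u_1,\ldots,u_b$ in order. Let $v_j=u_j-\sum_l\hat\Gamma(u_j,e_l)e_l$, the sum being over the vectors $e_l$ retained so far. If $\hat\Gamma(v_j,v_j)\ge b^{-1/2}|v_j|_1^2$, where $|\cdot|_1$ is the $\ell^1$ norm, retain $v_j/\hat\Gamma(v_j,v_j)^{1/2}$ as the next $e_l$. Pad the list with zero vectors up to $e_b$, and put $e_{b+j}=u_j$ for $j\le b$.
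\item For $i\le N$ and $l\le2b$ put
\[
X_i^l=\frac1{\sqrt n}\sum_{k=b^2+iL+1}^{b^2+(i+1)L}e_l\cdot\xi_k .
\]
As $|e_l|_1\le b^{1/4}$, we have $\sum_l|X_i^l|\le\epsilon$. Draw $Z$ as in Section~\ref{s:rand}. Put $\tilde U_n=CZ$, where $Cz=\sum_{l\le b}z_l\hat\Gamma e_l$.
\item Let $\hat s$ be the largest $s\in[0,b]$ with $\E^*h(\|CZ^*\|_s)\le\hat\theta$.
\item Report $\pi_n=\P^*\big(T(Z^*)\ge T(Z)\big)$, where
\[
T(z)=h(\|Cz\|_{\hat s})+\frac{\max_{l\le2b}|z_l|}{\log(2b)} .
\]
\end{enumerate}
Step~4 lets the data decide how many thresholds to use, by comparison with a subsampling estimate \citep[cf.][]{PR94}. The second term of $T$ is negligible under the null hypothesis and secures consistency.

\begin{theorem}\label{t:main}
\begin{enumerate}
\item[(a)] Let $n$ and $L$ be arbitrary and assume only \eqref{e:null}. Conditionally on the pilot, $\tilde U_n$ has exactly the law $\cN(0,CC^{\top})$, and $\pi_n$ is exactly uniform on $[0,1]$.
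\item[(b)] Let the system be regular, and run the test with $L=L_n$, where $L_0\le L_n=o(\sqrt n)$. Then $\tilde U_n(j)-U_n(j)\to0$ in probability for every $j$. If the oracle test is valid, then
\[
\pi_n-\pi_n^\circ\to0\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

Part~(a) allows seasonal cycles, model upgrades, discrete forecasts, and forecasters who react adversarially to past outcomes. Part~(b) shows in particular that the influence of the randomisation vanishes in the limit. Randomisation can also be avoided. Fix a small $\eta>0$ and reject if the conditional probability of $\pi_n\le(1-\eta)\alpha$, given the data, is at least $1-\eta$. By Markov's inequality the size is at most $\alpha$, and under the conditions of~(b) the test agrees asymptotically with the oracle at level $(1-\eta)\alpha$.

\section{How long may the lead time be?}\label{s:lead}
A forecast for $L$ steps ahead may well have errors that decorrelate much sooner. A valid test still has to allow for reliable systems in which, on rare occasions, $L$ consecutive forecasts all err in the same direction. Such an episode moves $U_n$ by an amount of order $L/\sqrt n$. We now compute what this costs.

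Consider probability forecasts. For a test $\psi$, that is, a $[0,1]$--valued function of the archive, let $\size_L(\psi)$ be the supremum of $\E\psi$ over all systems satisfying \eqref{e:rel}. Let $\P_0$ be a reliable system with independent and identically distributed pairs and $f_k\in[a,1-a]$ for some $a>0$. Its oracle test is valid. Fix $\alpha\in(0,1)$ and choose $c$ with $\P(\tau>c)=\alpha$. A sequence of tests \emph{agrees with the oracle} if
\[
\E_0\big|\psi_n-\cf\{\tau_n>c\}\big|\to0 .
\]
Discard the indices $j$ with $\P_0(f_1\le\zeta_j)=0$, and define
\begin{gather*}
M_+(j)=\E_0\big(f_1\cf\{f_1\le\zeta_j\}\big),\qquad
M_-(j)=\E_0\big((1-f_1)\cf\{f_1\le\zeta_j\}\big),\\
\Delta(x)=\inf_j\min\Big(\frac{(c-x_j)_+}{M_+(j)},\frac{(c+x_j)_+}{M_-(j)}\Big).
\end{gather*}
Thus $\Delta(x)$ is a weighted distance from the path $x$ to the rejection region.

\begin{theorem}\label{t:price}
Let $L_n/\sqrt n\to\lambda\in(0,\infty)$. Every sequence of tests that agrees with the oracle satisfies
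\[
\liminf_n\size_{L_n}(\psi_n)\ \ge\ \alpha_\lambda:=\E\exp\big(-\Delta(U)/\lambda\big).
\]
There is such a sequence, depending on $\P_0$, whose size converges to $\alpha_\lambda$.
\end{theorem}

We have $\Delta(U)=0$ if $\tau>c$, and $0<\Delta(U)<\infty$ if $\tau<c$. Hence $\alpha_\lambda$ increases strictly from $\alpha$ to $1$ as $\lambda$ runs through $(0,\infty)$. Since $\size_L$ is nondecreasing in $L$, Theorems~\ref{t:main} and~\ref{t:price} together show that \emph{tests of size at most $\alpha$ can agree with the oracle if and only if $L_n=o(\sqrt n)$.}

For the constant forecast $1/2$ and $\alpha=0.05$, the formula gives $\alpha_\lambda\approx0.098$ at $\lambda=1/4$ and $\alpha_\lambda\approx0.36$ at $\lambda=1$. It has the same structure as the price of an option under a leverage constraint \citep{BCS98}. The proof shows that the lead time acts as such a constraint.

\section{Power considerations}\label{s:power}
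Convergence in probability is preserved under contiguity. In the setting of Theorem~\ref{t:main}(b), our test therefore has the same asymptotic power as the oracle against every contiguous sequence of alternatives. Fixed alternatives require no central limit theorem at all.

\begin{theorem}\label{t:cons}
Let $L_n=o(\sqrt n)$. If $\{\xi_k\}$ is stationary and ergodic and $\E\xi_1^j\ne0$ for some $j$, then $\pi_n\to0$ in probability.
\end{theorem}

With the choice \eqref{e:xi}, this covers every violation of $\E(\phi_k\mid f_k)=0$. For fixed $L$ the full hypothesis \eqref{e:rel} can be covered as well. Let the $\xi_k^j$ enumerate the variables
\[
\phi_k\cf\{(f_{k-r:k},Y_{k-L-r:k-L})\le\zeta\},\qquad r\ge0,\ \zeta\text{ rational},
\]
in such a way that the $j$th has $r\le j$, and set aside $b+L$ initial pairs to supply the lags. The test remains exact. If all these variables have mean zero, a monotone class argument gives \eqref{e:rel}. The test is thus consistent against every stationary ergodic system that violates \eqref{e:rel}.

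Beyond the critical lead time, Gaussian fluctuations no longer determine the power. Let the pairs be independent and identically distributed with $f_k\in[a,1-a]$, the law of $f_k$ being fixed, and let
\begin{equation}\label{e:alt}
\P(Y_k=1\mid f_k)=f_k+\frac{L_n}n\,\beta(f_k)
\end{equation}
for a bounded measurable function $\beta$. Put
\[
\beta^*=\operatorname*{ess\,sup}\ \max\Big(\frac{\beta(f_1)}{f_1},\frac{-\beta(f_1)}{1-f_1}\Big).
\]

\begin{theorem}\label{t:super}
Suppose $L_n/\sqrt n\to\infty$ and $L_n/n\to0$. The largest power against \eqref{e:alt} among tests with $\size_{L_n}\le\alpha$ converges to $\min(1,\alpha e^{\beta^*})$.
\end{theorem}

\section{Conclusions}\label{s:conc}
For bounded errors, the reliability hypothesis alone yields an exact uniform test at every lead time and in every dimension. Stationarity and limit theorems are needed only to describe its efficiency and power. Exactness is asymptotically free for lead times that are small compared with $\sqrt n$, and in general for no others.

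Two questions remain. The constants in Section~\ref{s:meth} were chosen to keep the proofs short. They are far too cautious to give useful power on archives of realistic length, and we have not studied the test numerically. There is room for tuning, since exactness holds for any pilot length, any $C$ and $\hat s$ computed from the pilot, and any choice of $R$ and $c_i$ that guarantees $|r_i^j|\le1/4$. Secondly, at $L\sim\lambda\sqrt n$ we have found the cost in terms of size, but not the optimal power at a given size.

\appendix
\section{The Gaussian randomisation}\label{a:rand}
Let $X_1,\ldots,X_N$ be adapted to a filtration $\{\cG_i,i\ge-1\}$, with
\begin{equation}\label{e:lag2}
\sum_l|X_i^l|\le\epsilon,\qquad\E(X_i\mid\cG_{i-2})=0 .
\end{equation}
Put $B_k=\sum_{1\le i\le k}X_i$. For real sequences $x,y$, with the convention $x_0=y_0=0$, write
\[
[x,y]_k=\sum_{i=1}^k(x_iy_i+x_iy_{i-1}+x_{i-1}y_i).
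\]
In asymptotic statements everything depends on a suppressed index $n$. A random array $(g_i)$ is called \emph{slow} if $\max_i|g_i|=O_P(1)$ and, for each $\eta>0$,
\[
\lim_{\delta\to0}\limsup_n\P\Big(\max_{|i-i'|\le\delta N}|g_i-g_{i'}|>\eta\Big)=0 .
\]

\begin{assumption}\label{as}
We have $N\to\infty$ and $\epsilon\to0$. For a fixed $p\le d$ and all $j,l\le p$:
\begin{enumerate}
\item $\sum_i(X_i^j)^2=O_P(1)$;
\item $\max_{k\le N}\big|[X^j,X^l]_k-\cf\{j=l\}\,k/N\big|\to0$ in probability;
\item $(B_k^j)_{k\le N}$ is slow.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:rand}
Under \eqref{e:lag2}, the vector $Z$ is standard normal and independent of $\cG_{-1}$. If Assumption~\ref{as} also holds, then $Z_j-B_N^j\to0$ in probability for $j\le p$.
\end{theorem}

The rest of this appendix proves the theorem.

\paragraph{Positivity and exactness.}
Fix $j$, drop it from the notation where possible, and put $\rho_i=q_i/q_{i-1}$. Then $\rho_0=1$ and
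\begin{equation}\label{e:rho}
\rho_i=1+r_i/\rho_{i-1}.
\end{equation}
As long as the earlier $q$'s are positive, we have $|m_{i-2}^l|\le R$, and so $|r_i|\le2R^2\epsilon\le1/4$. Induction on $i$, simultaneously for all $j$, gives
\begin{equation}\label{e:rhob}
|\rho_i-1|\le2|r_i|\le\tfrac12 .
\end{equation}
Thus all $q_i^j$ are positive and bounded.

Now integrate \eqref{e:q} over $z_j$. By \eqref{e:m}, the term $l=j$ of $r_i^j$ contributes nothing, and the other terms do not depend on $z_j$. Induction on $i$ yields $\int q_i^j\,\gamma(\mathrm dz_j)=q_i^{j-1}$, with $q_i^0=1$. Hence $q_i^d$ is a probability density with marginals $q_i^j$. Up to here only the bound in \eqref{e:lag2} has been used.

For fixed $z$, the increment $q_i-q_{i-1}$ is linear in $X_i$ with bounded $\cG_{i-2}$--measurable coefficients. Its conditional mean given $\cG_{i-2}$ is therefore zero. It follows that $\E(q_N(z)\mid\cG_{-1})=1$, and Fubini's theorem gives the first assertion. In the same way, for $0\le K<N$,
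\begin{equation}\label{e:end}
\E(q_N(z)\mid\cG_K)=\E(q_{K+1}(z)\mid\cG_K)\le\tfrac32q_K(z).
\end{equation}

\paragraph{Two expansions.}
Let $\bar r_i=\max(|r_i|,|r_{i-1}|,|r_{i-2}|)$, with $r_i=0$ for $i\le0$. Using \eqref{e:rho} twice, together with \eqref{e:rhob}, we get $\rho_i=1+r_i-r_ir_{i-1}+O(\bar r_i^3)$. Taking logarithms and summing,
\begin{equation}\label{e:log}
\log q_k=\sum_{i\le k}r_i-\tfrac12[r,r]_k+O\Big(\sum_{i\le k}|r_i|^3\Big),
\end{equation}
with an absolute constant.

From now on Assumption~\ref{as} is in force. Fix $t\in(0,1)$ and put $K=\lfloor tN\rfloor$. All remainders below are uniform in $k\le K$. For large $n$ we have $c_i=N/(N-i+1)\le1/(1-t)$ for $i\le K+1$. If $g$ and $g'$ are slow for $i\le K$, then
\begin{equation}\label{e:slow}
[gX^j,g'X^l]_k=\cf\{j=l\}\frac1N\sum_{i\le k}g_ig_i'+o_P(1).
\end{equation}
To see this, cut the indices into stretches of length about $\delta N$. In each summand, on both sides, replace the values of $g$ and $g'$ by those at the start of the stretch. By Assumption~\ref{as}.1 the error vanishes as $n\to\infty$ and then $\delta\to0$. What remains involves boundedly many increments of $[X^j,X^l]$, to which Assumption~\ref{as}.2 applies.

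\paragraph{The density at time $K$.}
We show by induction on $j\le p$ that for each fixed $z_{1:j-1}$, in probability,
\begin{gather}
\max_{k\le K}|m_k^j-B_k^j|\to0,\label{e:A}\\
\big\|(q_K^j/q_K^{j-1})\,\gamma-\cN(B_K^j,1-t)\big\|_{TV}\to0.\label{e:B}
\end{gather}
Put $x=\chi(z_j)$, $a_i=c_iX_i^j$ and $\omega_i=m_i^j-B_i^j$, so that $\omega_{-1}=\omega_0=0$. Then $r_i^j=xa_i+a_i'$, where
\[
a_i'=-(B_{i-2}^j+\omega_{i-2})a_i+\sum_{l<j}c_i\big(\chi(z_l)-m_{i-2}^l\big)X_i^l
\]
does not depend on $z_j$. The remainder in \eqref{e:log} is $O_P(R^3\epsilon)=o_P(1)$, uniformly in $z_j$. Up to a term free of $z_j$, we thus have
\begin{equation}\label{e:quad}
\log q_k^j=A_kx-\tfrac12Q_kx^2+o_P(1),
\end{equation}
with $A_k=\sum_{i\le k}a_i-[a,a']_k$ and $Q_k=[a,a]_k$.

Since $c_1=1$ and $c_{i+1}-c_i=c_ic_{i+1}/N$, Equation~\eqref{e:slow} gives $1+Q_k=c_{k+1}+o_P(1)$. By the induction hypothesis the arrays $m^l$, $l<j$, are slow, so the terms with $l<j$ contribute $o_P(1)$ to $A_k$. Therefore
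\[
A_k=\sum_{i\le k}c_iX_i^j+\frac1N\sum_{i\le k}c_i^2B_{i-2}^j+W_k+o_P(1),
\]
where $W_k$ collects the terms containing $\omega$ and satisfies
\begin{equation}\label{e:W}
|W_k|\le\sum_{i\le k}\big(a_i^2+2|a_ia_{i-1}|\big)\max_{i'<i}|\omega_{i'}| .
\end{equation}
Summation by parts gives $c_{k+1}B_k^j=\sum_{i\le k}\big(c_iX_i^j+(c_{i+1}-c_i)B_i^j\big)$. Consequently
\begin{equation}\label{e:Ak}
A_k=c_{k+1}B_k^j+W_k+o_P(1).
\end{equation}

Consider the probability measure proportional to $\exp(A\chi-Q\chi^2/2+\text{remainder})\,\gamma$. Let $R\to\infty$ and let the remainder tend to zero uniformly. By dominated convergence, this measure approaches $\cN\big(A/(1+Q),1/(1+Q)\big)$ in total variation, and its mean of $\chi$ approaches $A/(1+Q)$. Both limits are uniform over bounded sets of $(A,Q)$ with $Q\ge-1/2$.

Let $\sigma$ be the first $k\le K$ with $|\omega_k|>1$, and $\sigma=K$ if there is none. By \eqref{e:W} and \eqref{e:Ak}, $\max_{k\le\sigma}|A_k|=O_P(1)$. The preceding observation applies to \eqref{e:quad} and yields $m_k^j=A_k/c_{k+1}+o_P(1)$ for $k\le\sigma$. Hence $|\omega_k|\le|W_k|+o_P(1)$ for these $k$. By \eqref{e:W} and the discrete Gronwall inequality,
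\[
\max_{k\le\sigma}|\omega_k|\le o_P(1)\exp\Big(3\sum_{i\le K}a_i^2\Big)=o_P(1).
\]
So $\sigma=K$ with probability tending to one, which proves \eqref{e:A}. Now $W_K=o_P(1)$ and $c_{K+1}\to1/(1-t)$, and the same observation proves \eqref{e:B}.

\paragraph{From time $K$ to time $N$.}
Let $\mu_j=q_K^j\gamma^j$ and $\mu_j'=\cN(B_K^{1:j},(1-t)I)$. The distance $\|\mu_j-\mu_j'\|_{TV}$ is at most $\|\mu_{j-1}-\mu'_{j-1}\|_{TV}$ plus the $\mu'_{j-1}$--integral of the distance in \eqref{e:B}. The $\gamma^{j-1}$--integral of that distance tends to zero in mean, by bounded convergence. The density of $\mu'_{j-1}$ with respect to $\gamma^{j-1}$ is at most
\[
(1-t)^{-j/2}\exp\big(|B_K^{1:j}|^2/(2t)\big)=O_P(1).
\]
By induction, $\|\mu_j-\mu_j'\|_{TV}\to0$ in probability. Since $B_K$ is $\cG_K$--measurable, \eqref{e:end} gives
\[
\P(|Z_j-B_K^j|>\eta)\le\tfrac32\,\E\,\mu_j\{|z_j-B_K^j|>\eta\}
\to\tfrac32\,\gamma\{\sqrt{1-t}\,|z|>\eta\}.
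\]
Letting $t\to1$ and using Assumption~\ref{as}.3 completes the proof. \qed

\section{Proofs of Theorems \ref{t:main} and \ref{t:cons}}
\paragraph{Proof of Theorem~\ref{t:main}(a).}
Let $\cG_i$ be generated by the $\xi_k^{1:b}$ with $k\le b^2+(i+1)L$. Then $\cG_{-1}$ is generated by the pilot, and the $e_l$, $C$ and $\hat s$ are $\cG_{-1}$--measurable. Every $k$ occurring in $X_i$ satisfies $k-L>b^2+(i-1)L$, so \eqref{e:null} implies \eqref{e:lag2}. By Theorem~\ref{t:rand}, $Z$ is standard normal and independent of the pilot. The function $T$ increases strictly along every ray from the origin, so $T(Z^*)$ has no atoms given the pilot. Hence $\pi_n$ is conditionally uniform. \qed

\medskip
For part~(b) we need the following facts about regular systems.

\begin{lemma}\label{l:erg}
Fix a finitely supported vector $v$ and put $y_k=v\cdot\xi_k$. Let $S_1,S_2,\ldots$ be the sums of $y_k$ over consecutive blocks of length $\ell\ge L_0$. The length and the starting point may depend on $N\to\infty$.
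\begin{enumerate}
\item[(i)] The partial sums of $y_k$ obey Donsker's invariance principle with variance $\Gamma(v,v)$. If $\Gamma(v,v)=0$, all sums of consecutive $y_k$ are bounded by a constant.
\item[(ii)] $\sum_{i\le N}S_i^2=O_P(N\ell)$, and $\max_{k\le N}|[S,S]_k-k\ell\,\Gamma(v,v)|=o_P(N\ell)$.
\item[(iii)] If $\ell\to\infty$, then $(N\ell)^{-1}\sum_{i\le N}S_i^2\to\Gamma(v,v)$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the decomposition of \citet{G69}. With $\cF_k=\sigma(\xi_l,l\le k)$, put
\[
g_k=\sum_{l=1}^{L_0-1}\E(y_{k+l}\mid\cF_k),\qquad d_k=y_k+g_k-g_{k-1}.
\]
Stationarity and martingale convergence give $\E(y_k\mid\cF_{k-L_0})=0$. So the $d_k$ are bounded, stationary and ergodic martingale differences. Comparing variances of partial sums gives $\E d_0^2=\Gamma(v,v)$. As $g_k$ is bounded, (i) follows from the invariance principle for such differences \citep[Section~18]{Bil99}.

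Let $D_i$ be the block sums of $d_k$, and let $G_i$ be the value of $g_k$ at the end of block $i$. Then $S_i+G_i=D_i+G_{i-1}$, and $G_i$ is the conditional mean of $S_{i+1}$ at the end of block $i$. Burkholder's inequality gives $\E D_i^4+\E S_i^4=O(\ell^2)$, and hence the first part of~(ii).

The quantities $D_i^2-\sum_{k\in\text{block }i}d_k^2$ are martingale differences with second moments $O(\ell^2)$. By Doob's inequality their partial sums are uniformly $O_P(\ell\sqrt N)$. With the ergodic theorem for $d_k^2$, this yields
\begin{equation}\label{e:D}
\max_{k\le N}\Big|\sum_{i\le k}D_i^2-k\ell\,\Gamma(v,v)\Big|=o_P(N\ell).
\end{equation}
Since $S_i-D_i$ is bounded, (iii) follows. Next, squaring $S_i+G_i=D_i+G_{i-1}$ gives
\[
S_i^2+2S_iS_{i+1}=D_i^2+(G_{i-1}^2-G_i^2)+2D_iG_{i-1}+2S_i(S_{i+1}-G_i).
\]
The second term on the right telescopes. Each of the last two is a martingale difference with second moment $O(\ell^2)$. The left side sums to $[S,S]_k+2S_kS_{k+1}$, and $\max_{k\le N}|S_kS_{k+1}|=O_P(\ell\sqrt N)$. So \eqref{e:D} implies~(ii).
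\end{proof}

\paragraph{Proof of Theorem~\ref{t:main}(b).}
As $\nu\to\infty$, we have $b\to\infty$, $\epsilon\asymp b^{-3/4}\to0$, $N\to\infty$ and $NL/n\to1$. Fix an integer $M$.

\emph{The retained vectors.} By Lemma~\ref{l:erg} applied to the pilot, $\hat\Gamma\to\Gamma$ entrywise in probability. Moreover $\hat\Gamma(w,w)=O(1/b)$ for each fixed $w$ with $\Gamma(w,w)=0$.

Call $j$ \emph{redundant} if $\Gamma(u_j-v,u_j-v)=0$ for some $v$ in the span of the earlier non--redundant unit vectors. We claim that, with probability tending to one, step~2 retains exactly the non--redundant $j\le M$, and that the retained vectors converge in probability. Suppose this holds for the indices before $j$. If $j$ is not redundant, then $v_j$ converges to a vector of positive $\Gamma$--norm, and is retained. If $j$ is redundant, then
\[
\hat\Gamma(v_j,v_j)\le\hat\Gamma(u_j-v,u_j-v)=O(1/b),
\]
whereas $|v_j|_1\ge1$, so it is discarded. This proves the claim.

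Let $p$ be the number of non--redundant $j\le M$. Then $e_1,\ldots,e_p$ converge to $\Gamma$--orthonormal vectors in $\R^M$. Lemma~\ref{l:erg} and bilinearity give Assumption~\ref{as}. Hence $Z_l-B_N^l\to0$ in probability for $l\le p$.

\emph{Closeness of $\tilde U_n$ and $U_n$.} Every vector in $\R^M$ can be written as $v+w$, with $v$ in the span of the non--redundant $u_j$ and $\Gamma(w,w)=0$. With probability tending to one, $v=\sum_{l\le p}\hat\Gamma(v,e_l)e_l$ and $\hat\Gamma(v,e_l)=0$ for $p<l\le b$. Therefore
\[
v\cdot\tilde U_n=\sum_{l\le p}\hat\Gamma(v,e_l)Z_l
=\sum_{l\le p}\hat\Gamma(v,e_l)B_N^l+o_P(1)=v\cdot U_n+o_P(1).
\]
In the last step we used that the time steps omitted from $B_N$ form two stretches of total length $o(n)$, which contribute variance $o(1)$.

By Bessel's inequality, $w\cdot\tilde U_n$ has conditional variance at most $\hat\Gamma(w,w)\to0$. Also $w\cdot U_n\to0$ by Lemma~\ref{l:erg}(i). This proves the first assertion. Since $v\cdot\tilde U_n$ has conditional variance $\hat\Gamma(v,v)$ with probability tending to one, it also shows that $CC^{\top}\to\Gamma$ entrywise in probability.

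\emph{Consistency of $\hat\theta$.} Now let the oracle test be valid. Put $\theta=\E h(\tau)$ and $\theta_M=\E h(\|U\|_M)$, so that $\theta_M\uparrow\theta$.

Conditionally on $\cF_0$, the $d_k$, $k\ge1$, are bounded martingale differences, and the averages of $d_k^2$ converge almost surely to $\Gamma(v,v)$. The martingale central limit theorem \citep[Theorem~3.2]{HaH80} and the Cram\'er--Wold device thus give $\E(h(\|P_1\|_M)\mid\cF_0)\to\theta_M$ almost surely and in $L^1$. By stationarity, the $L^1$ error is the same for each $P_a$, conditioned on $\cF_{(a-1)b}$. The differences between the $h(\|P_a\|_M)$ and these conditional means are bounded and orthogonal. Hence
\[
\hat\theta_M:=\frac1b\sum_ah(\|P_a\|_M)\to\theta_M\qquad\text{in }L^1 .
\]
For $b\ge M$ we have $\hat\theta\ge\hat\theta_M$, and $\E\hat\theta\le\E h(\tau_b)\to\theta$. As $M$ is arbitrary, $\hat\theta\to\theta$ in $L^1$.

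\emph{The $p$--value.} For $b\ge M$,
\[
\E^*\big|h(\|CZ^*\|_{\hat s})-h(\|CZ^*\|_M)\big|\le\big|\hat\theta-\E^*h(\|CZ^*\|_M)\big| .
\]
Indeed, the difference on the left has the sign of $\hat s-M$. If $\hat s\ge M$, use the inequality defining $\hat s$. If $\hat s<M$, that inequality is an equality by continuity. The right side converges to $\theta-\theta_M$. Since $\E^*\max_l|Z_l^*|=O(\sqrt{\log(2b)})$, we obtain
\begin{equation}\label{e:T}
\E^*\big|T(Z^*)-h(\|CZ^*\|_M)\big|\le\theta-\theta_M+o_P(1),
\end{equation}
with a bounded remainder. As $M$ is arbitrary, the conditional law of $T(Z^*)$ converges weakly in probability to the law of $h(\tau)$. The limit has a continuous distribution function, so the distribution functions converge uniformly.

By part~(a), $Z$ and $Z^*$ have the same law given the pilot. So \eqref{e:T} and the first assertion give
\[
\limsup_n\E\big|T(Z)-h(\|U_n\|_M)\big|\le\theta-\theta_M .
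\]
The nonnegative variable $h(\tau_n)-h(\|U_n\|_M)$ has mean converging to $\theta-\theta_M$. Letting $M\to\infty$ shows that $T(Z)-h(\tau_n)\to0$ in probability. Together with the uniform convergence just established, this proves $\pi_n-\pi_n^\circ\to0$. \qed

\paragraph{Proof of Theorem~\ref{t:cons}.}
Suppose $\mu=\E\xi_1^j>0$; the other sign is symmetric. Consider the coordinate $l=b+j$. Fix $z_{1:l-1}$ and regard $q_i^l$ as a function of $x=\chi(z_l)\in[-R,R]$. Put $a_i=c_iX_i^l$, $y_i=\partial_x\log\rho_i$ and $\kappa=2R^2\epsilon\to0$. Differentiating \eqref{e:rho} gives
\[
y_i-a_i=(1-\rho_i\rho_{i-1})y_i-r_iy_{i-1}.
\]
Here $|1-\rho_i\rho_{i-1}|=|1-\rho_{i-1}-r_i|\le3\kappa$, so $\sum|y_i-a_i|\le4\kappa\sum|y_i|$. Once $\kappa\le1/8$, it follows that
\[
\partial_x\log q_N^l\ge\sum_ia_i-8\kappa\sum_i|a_i| .
\]

Let $\Lambda=Ln^{-1/2}\sum_ic_i$. Then $\sum|a_i|\le\Lambda$, and $\Lambda\ge\sqrt n/2$ for large $n$. The $c_i$ are nondecreasing, and equal to $R$ when $N-i+1\le N/R$. Thus $\Lambda^{-1}\sum a_i$ is a deterministic convex combination of averages of $\xi_k^j$ over intervals of length at least $N/R-1\to\infty$. By stationarity and the mean ergodic theorem, it converges to $\mu$ in $L^1$.

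With probability tending to one we therefore have $\partial_x\log q_N^l\ge\mu\sqrt n/4$ for all $x$ and all $z_{1:l-1}$. On this event, the probability of $Z_l\le R-1$ given the data is at most
\[
e^{-\mu\sqrt n/4}\big/\gamma([R,\infty)).
\]
This tends to zero, because $R\asymp b^{3/16}$ and $b\le n^{1/4}$. Hence, with probability tending to one, $T(Z)\ge(R-1)/\log(2b)$, which tends to infinity. Since $\E^*T(Z^*)$ is bounded, Markov's inequality gives $\pi_n\to0$. \qed

\section{Proofs of Theorems \ref{t:price} and \ref{t:super}}
Both optimal tests are obtained by betting, with enough capital held back to cover the bets that are still open. A similar allowance for open bets appears in the stopping rule of \citet{HZ22}.

Let the stake $w_k$ be a bounded function of $(f_{1:k},Y_{1:k-L})$, with $w_k=0$ for $k\le0$. Given $v\ge0$, define the capital and the exposure by
\[
V_k=v+\sum_{i\le k}w_i\phi_i,\qquad
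E_k=\sum_{k-L<i\le k}\big(w_i^+f_i+w_i^-(1-f_i)\big).
\]
Let $\sigma$ be the first $k$ with $E_k>V_{k-L}$, and put $\bar V=V_{\min(n,\sigma-1)}$. For $k<\sigma$ we have $V_k\ge V_{k-L}-E_k\ge0$. The event $\{\sigma>k\}$ is determined by $(f_{1:k},Y_{1:k-L})$. Hence
\begin{equation}\label{e:bet}
\bar V\ge0,\qquad\text{and}\qquad\E\bar V=v\ \text{ under \eqref{e:rel}.}
\end{equation}
In the proof of Theorem~\ref{t:price} we fix $M$ and write $B_k=n^{-1/2}\sum_{1\le i\le k}\xi_i^{1:M}$.

\paragraph{Theorem~\ref{t:price}, lower bound.}
Fix $\eta,\delta\in(0,1)$ and put $n_0=\lfloor(1-\delta)n\rfloor$. The function
\[
\kappa(x)=\min_{j\le M,\ \pm}\ \frac{(c+\eta\mp x_j)_+}{M_\pm(j)}
\]
is bounded and continuous on $\R^M$.

Define a law $\mathbb Q_n$ as follows. All forecasts, and the first $n_0$ verifications, are drawn as under $\P_0$. Choose an index $j$ and a sign attaining the minimum at $x=B_{n_0}$, and put $\rho=\kappa(x)/(\delta\sqrt n)$. The later verifications are conditionally independent. For those with $f_k\le\zeta_j$, the probability of $Y_k=1$ (for the sign $+$) or of $Y_k=0$ (for the sign $-$) is multiplied by $1+\rho$. This is possible for large $n$. The likelihood ratio has second moment at most $(1+\max\rho^2/a)^n=O(1)$ under $\P_0$. So agreement with the oracle also holds under $\mathbb Q_n$.

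Next, cut the times after $n_0$ into blocks of length $L$, the last possibly shorter. Mark each block independently with probability $\rho/(1+\rho)$. In a marked block, overwrite every $Y_k$ with $f_k\le\zeta_j$ by $0$ (for the sign $+$) or by $1$ (for the sign $-$). Given all forecasts and all verifications preceding its block, $Y_k$ now has mean $f_k$. As $Y_{1:k-L}$ precede the block, the resulting system satisfies \eqref{e:rel}.

Given the data drawn from $\mathbb Q_n$, no block is marked with probability
\[
(1+\rho)^{-\lceil(n-n_0)/L\rceil}=e^{-\kappa(x)/\lambda}+o(1),
\]
uniformly in $x$. Therefore
\[
\size_L(\psi_n)\ge\E_{\mathbb Q_n}\big(e^{-\kappa(B_{n_0})/\lambda}\,\cf\{\tau_n>c\}\big)+o(1).
\]
Under $\mathbb Q_n$ and given the first $n_0$ pairs, $\pm U_n(j)$ has mean at least $c+\eta$ and variance at most $2\delta$. Chebyshev's inequality and the central limit theorem yield
\[
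\liminf_n\size_{L_n}(\psi_n)\ge\E\exp\big(-\kappa(\sqrt{1-\delta}\,U)/\lambda\big)-2\delta/\eta^2 .
\]
Let $\delta\to0$, then $\eta\to0$, then $M\to\infty$.

\paragraph{Theorem~\ref{t:price}, attainment.}
Let $\Delta_M\ge\Delta$ be defined like $\Delta$ but with $j\le M$, and put $g=\exp(-\Delta_M/\lambda)$. For $p\in\R^M$ set $s_p(f)=\sum_jp_j\cf\{f\le\zeta_j\}$ and
\[
J(p)=\E_0\big(s_p(f_1)^+f_1+s_p(f_1)^-(1-f_1)\big).
\]
The function $J$ is convex and positively homogeneous, and $J(\pm u_j)=M_\pm(j)$. The function $g$ is bounded and Lipschitz. Almost everywhere its gradient is either zero or of the form $\pm g\,u_j/(\lambda M_\pm(j))$. Hence $\lambda J(\nabla g)\le g$ almost everywhere. By Jensen's inequality this relation is preserved under smoothing.

Let $\tilde g$ be a mollification of $g$ with $|\tilde g-g|\le\eta$, and put
\[
F(t,x)=2\eta+\E\,\tilde g\big(x+\sqrt{1-t}\,U(1{:}M)\big).
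\]
Then $F$ has bounded derivatives of all orders, and
\[
\partial_tF+\tfrac12\sum_{j,l}\Gamma_{jl}\,\partial_j\partial_lF=0,\qquad
\lambda J(\nabla F)\le F-2\eta .
\]
Start with the capital $v=F(0,0)\le\alpha_\lambda+3\eta$, and use the stakes
\[
w_k=n^{-1/2}s_{p_k}(f_k),\qquad p_k=\nabla F\big(\tfrac{k-1}n,B_{k-L}\big).
\]

We now work under $\P_0$. By Taylor's formula and the heat equation, the $k$th increment of $F(k/n,B_k)$ equals
\[
\frac{\nabla F\cdot\xi_k}{\sqrt n}
+\frac1{2n}\sum_{j,l}\partial_j\partial_lF\,(\xi_k^j\xi_k^l-\Gamma_{jl})+O(n^{-3/2}),
\]
with derivatives taken at $((k-1)/n,B_{k-1})$. The $k$th increment of $V_k$ is $p_k\cdot\xi_k/\sqrt n$, and $\E_0|B_{k-1}-B_{k-L}|^2=O(L/n)$. Up to $O(n^{-1/2})$, the difference $V_k-F(k/n,B_k)$ is thus a martingale of variance $O(L/n)$. By Doob's inequality it is $o_P(1)$ uniformly in $k$.

Hoeffding's inequality and a union bound give two further facts. Firstly, $\max_{|k-k'|\le2L}|B_k-B_{k'}|=o_P(1)$. Secondly, the averages of $s_p(f_i)^+f_i+s_p(f_i)^-(1-f_i)$ over windows of length $L$ converge to $J(p)$, uniformly over all windows. By Lipschitz continuity this is also uniform over bounded $p$. Hence, uniformly in $k$,
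\[
E_k\le\lambda J\big(\nabla F(k/n,B_k)\big)+o_P(1)\le V_{k-L}-2\eta+o_P(1).
\]
With probability tending to one the betting is therefore never stopped, and $\bar V\ge g(B_n)$. Note that $g(B_n)=1$ if $\|U_n\|_M>c$.

By \eqref{e:bet} and Markov's inequality, the test $\cf\{\tau_n>c,\ \bar V\ge1\}$ has size at most $\alpha_\lambda+3\eta$. It differs from the oracle with limiting probability at most $\P(\|U\|_M\le c<\tau)$, which vanishes as $M\to\infty$. A diagonal sequence with $M\to\infty$ and $\eta\to0$ completes the proof. \qed

\paragraph{Proof of Theorem~\ref{t:super}.}
If $\beta^*=0$, the alternative is reliable and the claim is trivial. Otherwise put $\rho=\beta^*L/n$ and draw the archive from \eqref{e:alt}. Cut it into blocks of length $L$ and mark each independently with probability $\rho/(1+\rho)$. In marked blocks, redraw $Y_k$ with success probability $f_k-\beta(f_k)/\beta^*$, which lies in $[0,1]$. As before, the resulting system satisfies \eqref{e:rel}. A test of size at most $\alpha$ therefore has power at most
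\[
\alpha(1+\rho)^{\lceil n/L\rceil}\to\alpha e^{\beta^*}.
\]

For the converse we may assume, after exchanging the two outcomes if necessary, that $\beta^*=\operatorname{ess\,sup}\beta(f_1)/f_1$. Fix $\eta\in(0,1)$ and let $A=\{f:\beta(f)\ge(1-\eta)\beta^*f\}$. Put
\[
\mu=\E\big(f_1\cf_A(f_1)\big)>0,\qquad
r=\frac{1-\eta}\mu\,\E\big(\beta(f_1)\cf_A(f_1)\big)\ge(1-\eta)^2\beta^* .
\]
Start with $v=\alpha$ and stake
\[
w_k=\frac{(1-\eta)\alpha e^{rk/n}}{L\mu}\,\cf_A(f_k).
\]
Under \eqref{e:alt}, the gains $w_k\phi_k$ are independent with means $\alpha re^{rk/n}/n$, and their total variance is $O(n/L^2)\to0$. So $V_k=\alpha e^{rk/n}+o_P(1)$ uniformly in $k$. Hoeffding's inequality gives $E_k\le(1-\eta)\alpha e^{rk/n}+o_P(1)$, again uniformly. Since $L/n\to0$, the betting is never stopped, with probability tending to one. The test $\min(1,\bar V)$ has size at most $\alpha$ by \eqref{e:bet}, and its power converges to $\min(1,\alpha e^r)$. Let $\eta\to0$. \qed

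\end{document}
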